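# On the stopping index of the range-relaxed iterated Tikhonov Kaczmarz method for the inverse potential problem: polynomial lower bounds, and the sharp exponent in a half-strip

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article we estimate the number of steps taken by the *range-relaxed iterated Tikhonov Kaczmarz* (rriTK) method on the inverse potential problem, when the Neumann data are divided among boundary segments. For undivided data with noise level $\delta$ this number is $O(|\ln\delta|)$, while the known bound for systems is $O(\delta^{-2})$. We consider the continuous problem, with no cap on the Lagrange multipliers, in the worst case over the noise and over sources in the unit ball. For a square with each side divided into at least two segments, we construct data and admissible multipliers for which the method takes at least $c\,\delta^{-1}|\ln\delta|^{-2}$ steps. For a half-strip whose base is divided into two halves, we prove the same lower bound and the upper bound $C\delta^{-1}|\ln\delta|^{5/2}$, so that the exact exponent is one. In this half-strip we also find data for which *every* admissible choice of multipliers takes at least $\delta^{-\gamma}$ steps, for some $\gamma>0$.

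Keywords: ill-posed problems, iterated Tikhonov method, Kaczmarz method, inverse potential problem, stopping index

## 1. Introduction

In this article we ask how far the estimate of Filippozzi, Rabelo, Boiger and Leitão [4] for the stopping index of the rriTK method can be improved on one of the two problems used there to test it.

The *inverse potential problem* (IPP) [6] asks for a source $x\in X=L^2(\Omega)$, given the Neumann data $\mathbf Ax:=\partial_\nu u|_\Gamma$ of the solution $u\in H_0^1(\Omega)$ of $-\Delta u=x$. Here $\Gamma\subset\partial\Omega$. Dividing $\Gamma$ into segments $\Gamma_0,\dots,\Gamma_{N-1}$, with indicator functions $\chi_i$, gives the system

$$A_ix=y_i,\qquad A_i:=\chi_i\mathbf A,\qquad \|y_i^\delta-y_i\|\le\delta,\qquad i=0,\dots,N-1. \tag{1}$$

### 1.1. Range-relaxed iterated Tikhonov type methods

Fix $\tau>1$ and $0<\bar p<\bar{\bar p}<1$, and let $i=[k]:=k \bmod N$. The rriTK iteration reads

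$$x_{k+1}^\delta=x_k^\delta-\lambda_k(I+\lambda_kA_i^*A_i)^{-1}A_i^*(A_ix_k^\delta-y_i^\delta). \tag{2}$$

If $\rho_k:=\|A_ix_k^\delta-y_i^\delta\|\le\tau\delta$, then $\lambda_k=0$. Otherwise the step is called *active*, and $\lambda_k>0$ is any number such that

$$\bar p\rho_k+(1-\bar p)\delta\le\|A_ix_{k+1}^\delta-y_i^\delta\|\le\bar{\bar p}\rho_k+(1-\bar{\bar p})\delta. \tag{3}$$

The stopping index $k_*$ is the first multiple of $N$ that begins a cycle of $N$ inactive steps. As suggested for noisy data in [4, remark 2.2], we put no upper bound on $\lambda_k$.

For $N=1$, Boiger, Leitão and Svaiter [1, corollary 3.2] proved that $k_*=O(|\ln\delta|)$. For systems, where [4] extends the stationary method of [3], the available estimate is $k_*=O(\delta^{-2})$ [4, corollary 2.8]. The experiments in [4, table 2] look much closer to the first bound: on a square with 12 segments, the method needs 2, 6 and 7 cycles at noise levels of 1%, 0.1% and 0.025%.

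### 1.2. The stopping index for the inverse potential problem

We prove three worst-case results, for sources in the unit ball around the initial guess.

- For a square with at least two segments on each side, and for a half-strip with its base divided into halves, there are data and multipliers satisfying (3) with $k_*\ge c\,\delta^{-1}|\ln\delta|^{-2}$ (theorem 3.2).
- For this half-strip, $k_*\le C\delta^{-1}|\ln\delta|^{5/2}$ always holds (theorem 4.2).
- For this half-strip, there are data such that $k_*\ge\delta^{-\gamma}$ for all multipliers satisfying (3), where $\gamma>0$ (theorem 5.5).

In the half-strip, the known estimate can thus be replaced by its square root and, up to logarithms, by nothing smaller. Moreover, no strategy for picking $\lambda_k$ in the range (3) restores the logarithmic bound, even one that knows the solution.

Bounds for Kaczmarz iterations with fixed relaxation are found in [10, 12]. They concern general systems, and do not cover an *a posteriori* rule such as (3). We are not aware of earlier lower bounds for the rriTK method.

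Several of our tools are classical. Lemma 2.3 is a quantitative form of the cut-off theorem for $H^\beta$, $|\beta|<1/2$ [8], and its logarithmic consequence is familiar from substructuring [2]. Lemma 2.4(a) expresses that row-action methods are dual coordinate methods [7]. Lyapunov equations of rank one, as in lemma 4.1, are standard in the theory of Hankel operators [9], and the upper bound in lemma 5.1 follows Widom's argument [11].

### 1.3. Outline of the manuscript

Section 2 contains the assumptions and preliminary estimates. In section 3 we construct slow runs of the method. In section 4 we show that, in the half-strip, the iteration preserves positivity in a suitable basis, and we derive the upper bound. Section 5 treats arbitrary admissible multipliers by means of a maximum principle. Section 6 collects conclusions and open questions.

## 2. The rriTK method for the inverse potential problem

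### 2.1. Main assumptions

We consider two geometries.

**(G1)** $\Omega=(0,\pi)^2$ and $\Gamma=\partial\Omega$. Each side is divided into at least two segments, and the segments are numbered in any order.

**(G2)** $\Omega=(0,\pi)\times(0,\infty)$, and $\Gamma$ is the base $(0,\pi)$, divided into $\Gamma_0=(0,\pi/2)$ and $\Gamma_1=(\pi/2,\pi)$.

Up to scaling, (G1) with three segments per side is the square with $N=12$ of [4, section 5.2]. All spaces are real, and we take $x_0=0$. The letters $c,C$ denote positive constants that depend only on the geometry, $\tau$, $\bar p$ and $\bar{\bar p}$.

**Definition 2.1.** The data $y^\delta$ are **$\delta$-admissible** if some $x^\star$ with $\|x^\star\|\le1$ satisfies $\|A_ix^\star-y_i^\delta\|\le\delta$ for all $i$. A **run** is any sequence of iterates generated as in section 1.1.

Multiplying $y^\delta$ and $\delta$ by the same positive factor rescales a run without changing $\lambda_k$ or $k_*$.

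### 2.2. Description of the method in terms of residuals

Set $S=\mathbf A\mathbf A^*$, $S_i=\chi_iS\chi_i$ and $r_k=\mathbf Ax_k^\delta-y^\delta\in L^2(\Gamma)$. With $i=[k]$, iteration (2) becomes $x_{k+1}^\delta=x_k^\delta-\mathbf A^*w_k$, where

$$b_k=(I+\lambda_kS_i)^{-1}\chi_ir_k,\qquad w_k=\lambda_kb_k,\qquad r_{k+1}=r_k-Sw_k. \tag{4}$$

In particular, $\chi_ir_{k+1}=b_k$ and $\chi_ir_k=b_k+S_iw_k$. As $\lambda_k$ grows, $\|b_k\|$ decreases continuously from $\rho_k$ to a limit that is at most $\delta$. Hence (3) can always be satisfied.

### 2.3. Preliminary results

Identify each side of $\Gamma$ with $(0,\pi)$, and let $f_n$ be the coefficients of $f$ in the basis $\varphi_n(t)=\sqrt{2/\pi}\sin nt$. We write

$$|f|_\beta^2:=\sum_{\rm sides}\ \sum_{n\ge1}n^{2\beta}f_n^2 .$$

**Lemma 2.2.** *Assume (G1) or (G2).*

*(a) We have $c|f|_{-1/2}\le\|\mathbf A^*f\|\le C|f|_{-1/2}$ and $|\mathbf Ax|_{1/2}\le C\|x\|$. Every $y$ with $|y|_{1/2}<\infty$ equals $\mathbf Ax$ for some $x$ with $\|x\|\le C|y|_{1/2}$.*

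*(b) We have $\|Sf\|\le C|f|_{-1}$. The block of $S$ acting from a side to itself is diagonal in the basis $(\varphi_n)$.*

**Proof.** By Green's formula, $-\mathbf A^*f$ is the harmonic extension of $f$. Under (G2), the extension of $\varphi_n$ is $\varphi_n(t)e^{-n\xi}$. Thus $S\varphi_n=\varphi_n/(2n)$, and all assertions follow.

Under (G1) we use two results from [5, theorems 3.2.1.2 and 1.5.2.8]. The operator $-\Delta:H^2\cap H_0^1\to L^2$ is an isomorphism, and $\partial_\nu$ maps $H^2\cap H_0^1$ continuously onto the product of the spaces $H^{1/2}_{00}$ of the sides. The norm of this product is equivalent to $|\cdot|_{1/2}$. The open mapping theorem and duality give (a).

The extension of $\varphi_n$ is now $\varphi_n(t)\sinh n(\pi-\xi)/\sinh n\pi$. The blocks of $S$ between equal or opposite sides are therefore diagonal, with entries at most $1/(2n)$ in modulus. Between adjacent sides, the entries have modulus

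$$\frac2\pi\,\frac{nm}{(n^2+m^2)^2}\le\frac{C}{n(n+m)}.$$

Hilbert's inequality gives (b). □

**Lemma 2.3.** *For $|\beta|<1/2$ we have $|\chi_if|_\beta\le C(1-2|\beta|)^{-1}|f|_\beta$. Moreover, for $0<\eta\le e^{-3}$,*

$$\|A_i^*f\|\le C|\ln\eta|\,\big(\|\mathbf A^*f\|+\eta\|f\|\big). \tag{5}$$

**Proof.** The entries $\chi_{nm}=\langle\chi_i\varphi_m,\varphi_n\rangle$ satisfy $|\chi_{nm}|\le C/|n-m|$ for $n\ne m$. Hence

$$\big|\chi_{nm}\big((n/m)^\beta-1\big)\big|\le C\max\{n,m\}^{|\beta|-1}\min\{n,m\}^{-|\beta|}.$$

By Schur's test with the vector $(n^{-1/2})$, the matrix on the right has norm at most $C/(1-2|\beta|)$. This proves the first assertion.

For $\beta=|\ln\eta|^{-1}-1/2$ we have $n^{-1/2}\le n^\beta\le e^2(n^{-1/2}+\eta)$. The first assertion and lemma 2.2(a) now give (5). □

**Lemma 2.4.** *(a) For any $r_0$ and any $\lambda_j\ge0$ in (4), the sum $G_k=\sum_{j<k}w_j$ satisfies*

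$$\tfrac12\|\mathbf A^*G_k\|^2+\sum_{j<k}\lambda_j\|b_j\|^2\le\langle r_0,G_k\rangle.$$

*(b) At an active step of a run, $\|b_k\|\ge\bar p\rho_k$, $\|S_iw_k\|\ge c\rho_k$ and $\lambda_k\ge c$.*

*(c) For $\delta$-admissible data, $\sum_k\|w_k\|\le C/\delta$. In particular, $k_*<\infty$.*

**Proof.** Let $\Psi(G)=\frac12\langle SG,G\rangle-\langle r_0,G\rangle$. Then

$$\Psi(G_{j+1})-\Psi(G_j)=-\langle r_{j+1},w_j\rangle-\tfrac12\langle Sw_j,w_j\rangle\le-\lambda_j\|b_j\|^2,$$

which gives (a). Assertion (b) follows from (3) and

$$\lambda_k\|S\|\rho_k\ge\|S_iw_k\|\ge\rho_k-\|b_k\|\ge(1-\bar{\bar p})(1-1/\tau)\rho_k.$$

For (c), we sum the gain estimate of [4, proposition 2.4] in the form

$$\|x_k^\delta-x^\star\|^2-\|x_{k+1}^\delta-x^\star\|^2\ge2\langle w_k,A_i(x_{k+1}^\delta-x^\star)\rangle\ge2\|w_k\|(\|b_k\|-\delta)\ge2\bar p(\tau-1)\delta\|w_k\|.$$

By (b), each active step has $\|w_k\|\ge c\delta$, so there are finitely many. □

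## 3. A lower bound for the stopping index

We place a narrow dipole at each point where two segments of the same side meet. The whole dipole is almost annihilated by $S$, but its two halves are not. Each step can then reduce its own residual by the prescribed factor, while a full cycle changes almost nothing.

**Lemma 3.1.** *Assume (G1) or (G2). For every large integer $M$ there is $g\in L^2(\Gamma)$ such that $|g|_\beta\le CM^{\beta+1/2}$ for $|\beta|\le1$, and the functions $g_i=\chi_ig$ satisfy*

$$\|Sg\|\le CM^{-1/2},\qquad c\sqrt M\le\|g_i\|\le C\sqrt M,\qquad c\le\|S_ig_i\|\le C.$$

**Proof.** On a side with division points $0=t_0<t_1<\dots<t_J<t_{J+1}=\pi$, set

$$g(t)=\sum_{M<n\le2M}\alpha_n\sin nt,\qquad\alpha_n=\sum_{l=1}^J(-1)^l\cos nt_l.$$

The bound on $|g|_\beta$ is immediate. It gives the upper bounds on $\|g_i\|$ and, by lemma 2.2(b), on $\|Sg\|$. Since $|\chi_{nm}|\le C/|n-m|$, the coefficients of $g_i$ with index $m\le M/2$ are bounded. Hence $|g_i|_{-1}\le C$, and $\|S_ig_i\|\le C$.

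With $\Sigma(t)=\sum_{M<n\le2M}\sin nt$ we have

$$g(t)=\tfrac12\sum_{l=1}^J(-1)^l\,[\Sigma(t-t_l)+\Sigma(t+t_l)].$$

Away from $2\pi\mathbb Z$, the function $\Sigma$ is bounded uniformly in $M$. For $1/(2M)\le|t|\le1/M$ it satisfies $|\Sigma(t)|\ge cM$. Every segment has an endpoint $t_l$ with $1\le l\le J$, so $\|g_i\|^2\ge cM$.

Finally, let $\Gamma_i=(t_l,t_{l+1})$ and fix a nonzero $z\in C_c^\infty(\Gamma_i)$ with $z\ge0$. By lemma 2.2(b), the restriction $\theta$ of $Sz$ to this side is smooth and vanishes at $0$ and $\pi$. By Hopf's lemma it is positive in between. Integration by parts gives

$$\int_{\Gamma_i}\theta(t)\sin nt\,dt=\frac{\theta(t_l)\cos nt_l-\theta(t_{l+1})\cos nt_{l+1}}n+O(n^{-2}).$$

For $1\le j\le J$, the sum $\sum_{M<n\le2M}\alpha_n\cos(nt_j)/n$ tends to $(-1)^j(\ln2)/2$ as $M\to\infty$. Therefore

$$\langle S_ig_i,z\rangle=\langle g_i,\theta\rangle\to(-1)^l\,\frac{\ln2}2\,[\theta(t_l)+\theta(t_{l+1})]\ne0. \qquad\square$$

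**Theorem 3.2 (Slow runs).** *Assume (G1) or (G2). For every sufficiently small $\delta$ there are $\delta$-admissible data and a run with*

$$k_*\ge c\,\delta^{-1}|\ln\delta|^{-2}.$$

**Proof.** *Step 1: the first cycle.* Let $p=(\bar p+\bar{\bar p})/2$. For $0\le i<N$, choose $\lambda_i>0$ such that $\|g_i+\lambda_iS_ig_i\|=\|g_i\|/p$. Since $\langle S_ig_i,g_i\rangle\ge0$, lemma 3.1 gives $c\sqrt M\le\lambda_i\le C\sqrt M$. Put

$$\hat b_i=g_i/\lambda_i,\qquad\hat r_i=\hat b_i+S_ig_i.$$

Then $\|\hat b_i\|=p\|\hat r_i\|$ and $c\le\|\hat r_i\|\le C$. Consider (4) with $\lambda_k=\lambda_{[k]}$ and

$$r_0=\sum_{i=0}^{N-1}\chi_i\Big(\hat b_i+S\sum_{j\le i}g_j\Big).$$

By induction on $i<N$, we have $\chi_ir_i=\hat r_i$, $b_i=\hat b_i$ and $w_i=g_i$. Thus $r_N=r_0-Sg$.

*Step 2: later cycles.* Let $\tilde w_k$ be generated by (4), with the same multipliers, from the initial residual $Sg$. Set $F_l=\sum_{j<lN}\tilde w_j$. Linearity and periodicity give $w_{k+N}=w_k-\tilde w_k$, so

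$$w_{lN+i}=g_i-\chi_iF_l.$$

The segments are disjoint. Hence the Cauchy–Schwarz inequality and lemma 2.4(a) yield

$$\|F_l\|^2\le l\sum_{j<lN}\|\tilde w_j\|^2\le Cl\sqrt M\,\|Sg\|\,\|F_l\|.$$

Thus $\|F_l\|\le Cl$, and lemma 2.4(a) also gives $\|\mathbf A^*F_l\|^2\le ClM^{-1/2}$. We bound $\|S_iF_l\|\le C\|A_i^*F_l\|$ by (5) with $\eta=M^{-1/2}$, and obtain

$$\|b_{lN+i}-\hat b_i\|+\|\chi_ir_{lN+i}-\hat r_i\|\le C\ln M\,\big[(lM^{-1/2})^{1/2}+lM^{-1/2}\big]. \tag{6}$$

Since $\bar p<p<\bar{\bar p}$, there are $\delta_0,\omega>0$, independent of $M$, with the following property. Whenever the left-hand side of (6) is at most $\omega$, the step is active and satisfies (3) for the noise level $\delta_0$. By (6), this holds for all $l\le c\sqrt M/\ln^2M$. After these cycles we continue with any multipliers allowed by the method.

*Step 3: the data.* Lemmas 2.2 and 2.3 give

$$|\hat b_i|_{1/4}\le C|g|_{1/4}/\lambda_i\le CM^{1/4},\qquad|\chi_iSg_j|_{1/4}\le C|g_j|_{-1/2}\le C|g|_{-1/4}\le CM^{1/4}.$$

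Hence $|r_0|_{1/4}\le CM^{1/4}$. Truncate the sine series of $-r_0$ at the index $BM$, where $B$ is a large constant. The result $y$ satisfies $\|y+r_0\|\le\delta_0$ and $|y|_{1/2}\le C\sqrt M$. So $y=\mathbf Ax$ with $\|x\|\le C_0\sqrt M$.

Given $\delta$, take $M=\lfloor(\delta_0/(C_0\delta))^2\rfloor$ and $y^\delta=-(\delta/\delta_0)r_0$. These data are $\delta$-admissible, and the rescaled run has $k_*\ge c\sqrt M/\ln^2M$. □

## 4. An upper bound for the half-strip

From now on we assume (G2). Let $Y=L^2(0,\pi/2)$, and identify $f\in L^2(\Gamma)$ with the pair $(f^0,f^1)\in Y\times Y$ given by $f^0(t)=f(t)$ and $f^1(t)=-f(\pi-t)$. Since $S$ commutes with the reflection of $\Gamma$,

$$S=\begin{pmatrix}D&-H\\-H&D\end{pmatrix}$$

with self-adjoint $D$ and $H$. The identity $S\varphi_n=\varphi_n/(2n)$ shows that

$$(D-H)\sin2mt=\frac{\sin2mt}{4m},\qquad(D+H)\sin(2m-1)t=\frac{\sin(2m-1)t}{4m-2}. \tag{7}$$

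Regarding $b_k$ and $w_k$ as elements of $Y$, we can write (4) as

$$r_{k+1}^i=r_k^i-Dw_k=(I+\lambda_kD)^{-1}r_k^i,\qquad r_{k+1}^{1-i}=r_k^{1-i}+Hw_k. \tag{8}$$

Let $(\psi_m)$ be an orthonormal eigenbasis of $D$, with eigenvalues $s_1\ge s_2\ge\dots>0$. As $D$ is a compression of $S$, we have $s_m\le1/(2m)$. For $v\in Y$ we now write $v_m=\langle v,\psi_m\rangle$. *Inequalities between elements of $Y$, and the absolute value $|v|$, refer to these coefficients.* Put $a(t)=t/(2\sqrt\pi)$, and choose the signs of the $\psi_m$ so that $a\ge0$.

**Lemma 4.1.** *We have*

$$\langle H\psi_n,\psi_m\rangle=\frac{a_ma_n}{s_m+s_n}\ge0. \tag{9}$$

*Moreover, $0\le\langle Hv,v\rangle\le\langle Dv,v\rangle$ for all $v\in Y$.*

**Proof.** The operator $4S^2$ is the inverse of $-d^2/dt^2$ on $(0,\pi)$ with Dirichlet conditions. Its kernel is $t(\pi-t')/\pi$ for $t<t'$. The off-diagonal block of $S^2$ therefore gives

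$$(DH+HD)v=\langle v,a\rangle\,a,$$

and (9) follows. The form of $H$ is nonnegative because $(s+s')^{-1}=\int_0^\infty e^{-(s+s')\xi}d\xi$. The last inequality follows from (7). □

**Theorem 4.2 (Upper bound).** *Assume (G2), and let $0<\delta\le e^{-3}$. Every run with $\delta$-admissible data satisfies*

$$k_*\le C\,\delta^{-1}|\ln\delta|^{5/2}.$$

**Proof.** Put $L=|\ln\delta|$ and $W=\sum_{k<k_*}|w_k|$. Lemma 2.4(c) gives $\|W\|\le C/\delta$. By (8) and (9),

$$|r_{k+1}^i|=|r_k^i|-D|w_k|,\qquad|r_{k+1}^{1-i}|\le|r_k^{1-i}|+H|w_k|.$$

Summing over $k$ yields

$$(D-H)W\le|r_0^0|+|r_0^1|. \tag{10}$$

Each $r_0^i$ is within distance $\delta$ of $-A_ix^\star$. Since $D=A_iA_i^*$, we have $\|D^{-1/2}A_ix^\star\|\le1$. Pairing (10) with $W\ge0$ therefore gives

$$\langle(D-H)W,W\rangle\le2\|D^{1/2}W\|+2\delta\|W\|\le2\|D^{1/2}W\|+C.$$

Now apply (5) to $f=(W,W)$, with $\eta=\delta$:

$$\|D^{1/2}W\|\le CL\big(\langle(D-H)W,W\rangle^{1/2}+1\big)\le CL\big(\|D^{1/2}W\|^{1/2}+1\big).$$

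Hence $\|D^{1/2}W\|\le CL^2$. We bound each $\ell^2$ norm by the $\ell^1$ norm, split the resulting sum at $m=\delta^{-2}$, and use $s_m\le1/(2m)$:

$$\sum_{k<k_*}\|Dw_k\|\le\sum_ms_mW_m\le C\sqrt L\,\|D^{1/2}W\|+C\delta\|W\|\le CL^{5/2}.$$

By lemma 2.4(b), each active step contributes at least $c\delta$ to the left-hand side. Each cycle before $k_*$ contains an active step, so the theorem follows. □

## 5. A lower bound for every choice of the multipliers

We continue to assume (G2). We study runs with noise level $\eta>0$ and initial residual

$$r_0=(a,0). \tag{11}$$

This function has a jump at the midpoint of $\Gamma$, and its sine coefficients are $O(1/n)$. Truncating its sine series at the index $C\eta^{-2}$ shows that

$$\|\mathbf Ax+r_0\|\le\eta\quad\text{for some }x\text{ with }\|x\|\le C|\ln\eta|^{1/2},\qquad\eta\le1/2. \tag{12}$$

In particular, all these runs stop.

The proof has two parts. First we show that, once the residual has been small, rule (3) prevents it from becoming large again. Then we show that a fixed amount of work remains to be done in these small steps.

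### 5.1. Comparison of the two residuals

**Lemma 5.1.** *Let $\kappa(\sigma)=\sum_{s_m\le\sigma}a_m^2$. Then $\kappa(\sigma)\le2\sigma^2$ for all $\sigma>0$, and $\kappa(\sigma)\ge c\sigma^2$ for $0<\sigma\le s_1$.*

**Proof.** For $v=\sum_{s_m\le\sigma}a_m\psi_m$, lemma 4.1 gives

$$\frac{\kappa(\sigma)^2}{2\sigma}\le\langle Hv,v\rangle\le\langle Dv,v\rangle\le\sigma\kappa(\sigma).$$

This proves the upper bound.

For the lower bound, fix $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$ pointwise and $\|\zeta'\|=1$. For small $h>0$, let $V(t)=h^{1/2}\zeta((\pi/2-t)/h)$ and $v=V'$. Then $\|v\|=1$ and

$$\|Dv\|\le\|S(v,0)\|\le\tfrac12\|V\|\le Ch.$$

Summing the sine series of $S$, we find that $H$ has the kernel

$$\frac1{2\pi}\ln\frac{\cos((t-t')/2)}{\cos((t+t')/2)}.$$

Its mixed second derivative is $\frac1{8\pi}\big[\sec^2\frac{t-t'}2+\sec^2\frac{t+t'}2\big]$, which is at least $ch^{-2}$ on the support of $V(t)V(t')$. Integration by parts gives $\langle Hv,v\rangle\ge ch$.

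Split $v=v^{\rm I}+v^{\rm II}+v^{\rm III}$ according to whether $s_m\le h/B$, $h/B<s_m\le Bh$, or $s_m>Bh$. By lemma 4.1,

$$\langle Hv^{\rm I},v^{\rm I}\rangle\le h/B,\qquad\langle Hv^{\rm III},v^{\rm III}\rangle\le\|Dv\|^2/(Bh)\le Ch/B.$$

Fix $B$ large. The triangle inequality for $\|H^{1/2}\cdot\|$, together with (9) and the Cauchy–Schwarz inequality, gives

$$ch\le\langle Hv^{\rm II},v^{\rm II}\rangle\le\frac B{2h}\,\kappa(Bh).$$

This proves the lower bound for small $\sigma$. Monotonicity of $\kappa$ extends it to $\sigma\le s_1$. □

**Lemma 5.2.** *In every run starting from (11), the vectors $r_k^0$, $r_k^1$ and $w_k$ are nonnegative. At each active step,*

$$\|r_k\|\le C\|b_k\|. \tag{13}$$

**Proof.** Let $\mathcal K$ be the convex cone of all $v\in Y$ with $v_m=f(s_m)a_m$ for some nonnegative nonincreasing function $f$. It contains $a$, and it is invariant under $(I+\lambda D)^{-1}$. For $v\in\mathcal K$, formula (9) and lemma 5.1 give

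$$(Hv)_m=a_m\sum_n\frac{f(s_n)a_n^2}{s_m+s_n}\ge a_mf(s_m)\frac{\kappa(s_m)}{2s_m}\ge cs_mv_m.$$

Thus $Hv\in\mathcal K$ and $Hv\ge cDv$. By (8), all $r_k^0$, $r_k^1$ and $w_k$ belong to $\mathcal K$.

Let step $k$ be active and $i=[k]$. We claim that $\|r_k^{1-i}\|\le C\|r_k^i\|$. This is clear if $k=0$ or if step $k-1$ was inactive. Otherwise $r_k^i\ge Hw_{k-1}\ge cDw_{k-1}\ge0$, and lemma 2.4(b) gives

$$\|r_k^i\|\ge c\|Dw_{k-1}\|\ge c\|r_{k-1}^{1-i}\|\ge c\|r_k^{1-i}\|.$$

Since $\|b_k\|\ge\bar p\|r_k^i\|$, estimate (13) follows. □

### 5.2. A maximum principle

**Lemma 5.3.** *We have $\|D^{-3/4}a\|<\infty$. At each step of (4), with $w_k$ regarded as an element of $L^2(\Gamma)$ on the left and of $Y$ in the middle,*

$$\|S^{3/4}w_k\|\le C\|D^{3/4}w_k\|\le C\lambda_k^{1/4}\|r_k\|. \tag{14}$$

**Proof.** By lemma 5.1, every nonnegative nonincreasing $f$ satisfies

$$\sum_mf(s_m)a_m^2\le4\int_0^\infty f(s)\,s\,ds.$$

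The choice $f(s)=s^{-3/2}$ for $s\le1$, and $f(s)=0$ for $s>1$, proves the first assertion. The same inequality gives

$$\sum_n\frac{a_n^2s_n^{-7/4}}{s_m+s_n}\le Cs_m^{-3/4},\qquad\sum_m\frac{a_m^2s_m^{-5/4}}{s_m+s_n}\le Cs_n^{-1/4}.$$

By (9), these are the conditions of Schur's test for $D^{-1/4}HD^{-3/4}$ with the vector $(a_m/s_m)$. (Indices with $a_m=0$ give zero rows and columns, and are omitted.) Hence $\|D^{-1/4}Hw\|\le C\|D^{3/4}w\|$.

Next, lemma 2.3 with $\beta=1/4$ and the Löwner–Heinz inequality give

$$\|S^{-1/4}(v,0)\|\le C\|S^{-1/4}(v,-v)\|\le C\|(D+H)^{-1/4}v\|\le C\|D^{-1/4}v\|.$$

The same holds for $(0,v)$. Since $S(w,0)=(Dw,-Hw)$, and symmetrically for $(0,w)$, the first inequality in (14) follows. The second follows from $\lambda s^{3/4}/(1+\lambda s)\le\lambda^{1/4}$. □

For $0<\varepsilon<1$, define

$$T_\mu=(I+\mu S)^{-1},\qquad\Theta_\varepsilon(r)=\sup_{\mu>0}\ \mu^{1-\varepsilon}\langle T_\mu r,r\rangle.$$

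Each $r_k$ differs from (11) by an element of the range of $S$. Hence $\mu\langle T_\mu r_k,r_k\rangle=O(\ln\mu)$ as $\mu\to\infty$, and the supremum defining $\Theta_\varepsilon(r_k)$ is finite and attained.

We also need a bound for $b_k$. From $r_k=r_{k+1}+\lambda_kSb_k$ we get $\langle r_k,b_k\rangle=\langle(I+\lambda_kS)b_k,b_k\rangle$. At an active step, the Cauchy–Schwarz inequality then gives

$$\|b_k\|^2\le\langle(I+\lambda_kS)b_k,b_k\rangle\le\langle T_{\lambda_k}r_k,r_k\rangle\le\lambda_k^{\varepsilon-1}\Theta_\varepsilon(r_k). \tag{15}$$

**Proposition 5.4.** *There is $\varepsilon_0\in(0,1/4]$, depending only on $\tau$, $\bar p$ and $\bar{\bar p}$, with the following property. For $0<\varepsilon\le\varepsilon_0$, the sequence $\Theta_\varepsilon(r_k)$ is nonincreasing along every run starting from (11).*

**Proof.** Let $\varepsilon\le1/4$ and suppose that $\Theta_\varepsilon(r_{k+1})>\Theta_\varepsilon(r_k)$. Then step $k$ is active. Let $\mu$ attain the supremum for $r_{k+1}$, and put

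$$Q=\langle T_\mu r_{k+1},r_{k+1}\rangle>0,\qquad\vartheta=\lambda_k/\mu.$$

Differentiating with respect to $\mu$ at the maximum gives

$$\|T_\mu r_{k+1}\|^2=\varepsilon Q. \tag{16}$$

Since $r_k=r_{k+1}+Sw_k$ and $\mu T_\mu S=I-T_\mu$, we have

$$0>\langle T_\mu r_k,r_k\rangle-Q\ge2\langle T_\mu Sw_k,r_{k+1}\rangle=2\vartheta\big(\|b_k\|^2-\langle b_k,T_\mu r_{k+1}\rangle\big).$$

Thus $\|b_k\|<\|T_\mu r_{k+1}\|$. Together with (15) and (16), this yields

$$\|b_k\|^2\le\min\{\varepsilon,\vartheta^{\varepsilon-1}\}\,Q.$$

On the other hand, $(1+\mu s)^{-1/2}\le(\mu s)^{-1/4}$. Hence (14) and (13) give

$$Q^{1/2}\le\|r_k\|+\mu^{-1/4}\|S^{3/4}w_k\|\le C(1+\vartheta^{1/4})\|b_k\|.$$

Combining the last two estimates, and distinguishing the cases $\vartheta\le1/\varepsilon$ and $\vartheta>1/\varepsilon$, we obtain

$$1\le C(1+\vartheta^{1/2})\min\{\varepsilon,\vartheta^{\varepsilon-1}\}\le C\varepsilon^{1/4}.$$

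This is impossible for small $\varepsilon$. □

### 5.3. The lower bound

**Theorem 5.5 (All runs are slow).** *Assume (G2). There is $\gamma>0$, depending only on $\tau$, $\bar p$ and $\bar{\bar p}$, with the following property. For every sufficiently small $\delta$ there are $\delta$-admissible data for which every run satisfies*

$$k_*\ge\delta^{-\gamma}.$$

**Proof.** Consider any run starting from (11), with a small noise level $\eta$. Regard each $w_j$ as an element of $Y$, and set

$$V_k=\sum_{j<k}w_j,\qquad U_k=\sum_{j<k}\|w_j\|,\qquad q_k=\langle a,V_k\rangle.$$

By (8), $(D-H)V_k=a-r_k^0-r_k^1$. Nonnegativity (lemma 5.2) and lemma 2.4(a) give

$$\langle(D-H)V_k,V_k\rangle\le q_k,\qquad\sum_{j<k}\lambda_j\|b_j\|^2\le q_k. \tag{17}$$

Let a hat denote coefficients in the orthonormal basis $(2/\sqrt\pi)\sin2mt$ of $Y$. By (7), this basis diagonalizes $D-H$. A direct computation gives $|\hat a_m|=1/(4m)$.

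*Step 1: the final value of $q_k$.* The vector $e=r_{k_*}^0+r_{k_*}^1$ has norm at most $2\tau\eta$. By (17),

$$q_{k_*}\ge\sum_m4m(\hat a_m-\hat e_m)^2\ge\sum_{m\le\eta^{-2}}\Big(\frac1{8m}-4m\hat e_m^2\Big)\ge\tfrac14|\ln\eta|-16\tau^2. \tag{18}$$

*Step 2: an intermediate value of $q_k$.* Split the sum $q_k=\sum_m\hat a_m(\hat V_k)_m$ at $m=(2+U_k)^2$. The Cauchy–Schwarz inequality and (17) give

$$q_k\le C\big(q_k\ln(2+U_k)\big)^{1/2}+C,$$

so $q_k\le C\ln(2+U_k)$.

Let $2\tau\eta\le\rho\le1/2$, and let $k_1\le k_*$ be the first index with $\|r_{k_1}\|\le\rho$. By (13), every earlier active step has $\|b_j\|\ge c\rho$. Thus (17) gives

$$c\rho\,U_{k_1}\le q_{k_1}\le C\ln(2+U_{k_1}).$$

Hence $U_{k_1}\le C\rho^{-2}$ and $q_{k_1}\le C_1|\ln\rho|$, where we may take $C_1\ge1$. Choose $\rho=\eta^{1/(8C_1)}$. For small $\eta$, estimate (18) shows that

$$q_{k_*}-q_{k_1}\ge1. \tag{19}$$

*Step 3: the increments of $q_k$.* Take $\varepsilon=\varepsilon_0$. Proposition 5.4, applied with $\varepsilon/2$, gives $\Theta_{\varepsilon/2}(r_{k_1})\le\Theta_{\varepsilon/2}(r_0)=C$. Therefore

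$$\Theta_\varepsilon(r_{k_1})\le\sup_{\mu>0}\min\{\mu^{1-\varepsilon}\rho^2,\ C\mu^{-\varepsilon/2}\}\le C\rho^\varepsilon.$$

By proposition 5.4 again, $\Theta_\varepsilon(r_k)\le C\rho^\varepsilon$ for all $k\ge k_1$. At an active step $k\ge k_1$, we combine (14), (13), (15) and $\lambda_k\ge c$:

$$q_{k+1}-q_k\le\|D^{-3/4}a\|\,\|D^{3/4}w_k\|\le C\lambda_k^{1/4}\|b_k\|\le C\lambda_k^{\varepsilon/2-1/4}\rho^{\varepsilon/2}\le C\rho^{\varepsilon/2}.$$

Inactive steps do not change $q_k$. By (19), it follows that

$$k_*\ge c\,\rho^{-\varepsilon/2}=c\,\eta^{-\varepsilon_0/(16C_1)}.$$

*Step 4: scaling.* Given $\delta$, let $\eta=\delta|\ln\delta|$ and $y^\delta=-(a,0)/|\ln\delta|$. By (12), these data are $\delta$-admissible when $\delta$ is small. Their runs are rescalings of the runs above. The theorem follows with $\gamma=\varepsilon_0/(32C_1)$. □

## 6. Conclusions and future work

For the IPP, dividing the data among boundary segments changes the worst-case stopping index of the range-relaxed method from logarithmic to polynomial in $1/\delta$. On the square, the estimate $O(\delta^{-2})$ of [4] cannot be improved beyond $\delta^{-1}|\ln\delta|^{-2}$. In the half-strip with two equal segments, the worst-case order is exactly $\delta^{-1}$ up to logarithmic factors, and no implementation of (3) avoids polynomial growth.

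These results do not contradict the experiments in [4]. Our data depend on $\delta$ and involve frequencies up to the order $\delta^{-2}$, which a fixed coarse mesh does not resolve. They show that the small cycle counts observed there cannot be guaranteed for the continuous problem.

Theorems 4.2 and 5.5 rest on the positivity in (9), which we have established only under (G2). Their extension to the square remains open. So do the exact power of the logarithm and the best exponent $\gamma$, which by theorem 4.2 is at most one.
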